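# Sharp bounds on the number of surrogate constraints in quasiconvex optimization with a finite-dimensional cone constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Flores-Bazán, Flores-Bazán and Vera proved that, under Slater's condition and semicontinuity assumptions, a naturally quasiconvex constraint $g(x)\in -P$ in a quasiconvex minimization problem can be replaced by one scalar inequality, provided that the scalarizations of $g$ are semistrictly quasiconvex. We delete this proviso and keep their other hypotheses. For every closed convex pointed cone $P\subseteq\mathbb R^m$, $m\ge2$, with nonempty interior, we determine the worst-case number of scalar inequalities needed to preserve the optimal value. For continuous $g$, this number is two if $P$ is polyhedral and infinite otherwise. For $g$ Hölder continuous with exponent greater than $1/2$, it is two if $P$ is nice (facially dual complete) and infinite otherwise. Infinite differentiability gives no further improvement. The exponent $1/2$ is sharp for every nice nonpolyhedral cone.

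**Keywords** Surrogate duality · Natural quasiconvexity · Nice cones · Hölder continuity

**Mathematics Subject Classification** 90C26 · 90C46 · 52A20

## 1 Introduction and statement of the problem

Let $C$ be a convex subset of a real vector space $X$. Let $P\subseteq\mathbb R^m$, $m\geq2$, be a *proper* cone, that is, a closed convex pointed cone with nonempty interior, and let $P^*$ be its nonnegative polar. For $f:C\to\mathbb R$ and $g:C\to\mathbb R^m$, we study the problem

$$\mu\doteq\inf\{f(x):\ x\in C,\ g(x)\in-P\}.\tag{P}$$

Write $g_p\doteq\langle p,g(\cdot)\rangle$. Any $p_1,\dots,p_k\in P^*$ define a surrogate problem, with value

$$\mu(p_1,\dots,p_k)\doteq\inf\{f(x):\ x\in C,\ g_{p_1}(x)\le0,\dots,g_{p_k}(x)\le0\}\le\mu .$$

We say that (P) *reduces to $k$ constraints* if equality holds for some $p_1,\dots,p_k\in P^*$. We call (P) *admissible* if:

- **(H1)** $f$ is quasiconvex and upper semicontinuous on segments, and $\mu$ is finite;
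- **(H2)** for each $p\in P^*$, $g_p$ is quasiconvex and lower semicontinuous on segments;
- **(H3)** $g(\bar x)\in-\operatorname{int}P$ for some $\bar x\in C$.

Luenberger [7] obtained the reduction to one constraint when $P$ is the orthant and the components of $g$ are convex. Surrogate duality was developed further in [4,10], and a necessary and sufficient constraint qualification for convex constraints was found in [13]. Relaxations with several surrogate constraints are used in mixed-integer nonlinear programming [8].

The closest earlier result is due to Flores-Bazán, Flores-Bazán and Vera [2, Theorem 3.6], who also allow $g$ to take values in a normed space. They show that an admissible problem reduces to one constraint if every $g_p$, $p\in P^*\setminus\{0\}$, is *semistrictly* quasiconvex. This means that $g_p(x)<g_p(y)$ implies $g_p<g_p(y)$ on $]x,y[$.

We determine how much of that theorem survives without semistrictness. To our knowledge, this has not been settled before. The answer depends on the regularity of $g$ and on the faces of $P$. The table gives the least $k$ such that every admissible problem in the indicated class reduces to $k$ constraints.

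| Assumption on $g$ | $P$ polyhedral | $P$ nice, not polyhedral | $P$ not nice |
|---|:-:|:-:|:-:|
| (H2) only | $m$ | $\infty$ | $\infty$ |
| continuous, or Hölder with exponent $\alpha\le1/2$ | $2$ | $\infty$ | $\infty$ |
| Hölder with exponent $\alpha>1/2$, or $C^\infty$ | $2$ | $2$ | $\infty$ |

Thus there is no proper cone with $m\ge2$ for which semistrictness can simply be omitted from [2, Theorem 3.6]. On the other hand, for locally Lipschitz data and the orthant, second-order or semidefinite cone, one extra constraint always compensates for its absence, whatever the dimension.

Section 2 gives the definitions and the known facts that we use. The upper bounds are proved in Sect. 3. Section 4 constructs matching examples and establishes the table. Section 5 treats matrix inequalities.

## 2 Notation and preliminary facts

We denote convex hull, relative interior and linear span by $\operatorname{co}$, $\operatorname{ri}$ and $\operatorname{span}$. A *face* of $P$ is a convex subcone $F$ such that $y,y'\in P$ and $y+y'\in F$ imply $y,y'\in F$. Every face satisfies $F=P\cap\operatorname{span}F$.

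The cone $P$ is *nice* if $P^*+F^\perp$ is closed for every face $F$. Since $F^*$ is the closure of $P^*+F^\perp$, this is equivalent to the following property: for every face $F$,

$$\text{each linear functional on }\operatorname{span}F\text{ that is nonnegative on }F\text{ extends to an element of }P^*.\tag{2.1}$$

Polyhedral, second-order and semidefinite cones are nice. Nice cones are facially exposed [9], but the converse fails [12].

Let $\Delta\doteq\{(s,t)\in\mathbb R^2_+:\ s+t\le1\}$. We use the following classes of mappings satisfying (H2), with $X$ and $C$ arbitrary unless specified.

- $\mathcal L$ consists of all such mappings.
- $\mathcal C$ consists of those that are continuous on segments.
- $\mathcal H^\alpha$, for $0<\alpha\le1$, consists of those for which $(s,t)\mapsto g(x_0+s(x_1-x_0)+t(x_2-x_0))$ is $\alpha$-Hölder on $\Delta$ for all $x_0,x_1,x_2\in C$. The Hölder constant may depend on the three points.
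- $\mathcal S$ consists of those that are $C^\infty$ on an open convex set $C$ in a Euclidean space.

We have $\mathcal S\subseteq\mathcal H^1\subseteq\mathcal H^\alpha\subseteq\mathcal C\subseteq\mathcal L$. If $X$ is normed, local $\alpha$-Hölder continuity implies the condition defining $\mathcal H^\alpha$.

For each of these classes $\mathcal G$, let $N(P,\mathcal G)$ be the least $k\ge1$ such that every admissible problem with $g\in\mathcal G$ reduces to $k$ constraints. If there is no such $k$, set $N(P,\mathcal G)=\infty$.

Quasiconvexity of all the $g_p$ is the $*$-quasiconvexity of [5], which here coincides with the natural $P$-quasiconvexity of [14]. We need two known facts.

**Lemma 2.1**

*(a) [3, Proposition 3.9 and Corollary 3.11] Under (H2), $g(D)+P$ is convex for every convex $D\subseteq C$.*

*(b) If $P$ is polyhedral and $M\subseteq\mathbb R^m$ is nonempty, convex and disjoint from $-P$, then some $q\in P^*$ is nonnegative and not identically zero on $M$.*

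Part (b) follows from [11, Theorem 20.2], which provides a hyperplane separating $-P$ from $M$ and not containing $M$.

The next fact goes back to Klee [6]. We include a proof.

**Lemma 2.2** *Let $Q\subseteq\mathbb R^n$ be a closed convex cone such that $Q+\mathbb Rd$ is closed for every $d\in Q$. Then $Q$ is polyhedral.*

*Proof* We use induction on $n$, the case $n\le1$ being clear. If $Q$ contains a line, we pass to the quotient by that line and apply the induction hypothesis.

Suppose now that $Q$ is pointed and has infinitely many extreme rays. Choose unit generators $d_k$ of extreme rays with $d_k\to d$ and $d_k\ne d$. The closed cone $Q'\doteq Q+\mathbb Rd$ inherits the hypothesis, because
$$Q'+\mathbb R(y+td)=Q+\mathbb R(d+y)\qquad(y\in Q,\ t\in\mathbb R).$$
It contains a line, so it is polyhedral. Since $Q'=\bigcup_{t\ge0}t(Q-d)$, it is generated by finitely many vectors $y_i-d$ with $y_i\in Q$.

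By Carathéodory's theorem, $2(d_k-d)$ is a nonnegative combination of linearly independent generators, and the coefficients then tend to zero. Hence $2d_k-d=d+2(d_k-d)\in Q$ for large $k$. As $d_k$ is the midpoint of $d$ and $2d_k-d$, this contradicts extremality. □

## 3 Upper bounds: reducing the cone constraint to two scalar ones

In this section (P) is admissible. Set
$$U\doteq\{x\in C:\ f(x)<\mu\}.$$
We have $\mu(p_1,\dots,p_k)=\mu$ exactly when no point of $U$ satisfies all the surrogate constraints. We may therefore assume $U\neq\emptyset$. By (H1), $U$ is convex and

$$x\in U,\ y\in C\ \Longrightarrow\ (1-t)x+ty\in U\ \text{ for all small }t>0.\tag{3.1}$$

By Lemma 2.1(a) and the definition of $\mu$, the set $g(U)+P$ is convex and disjoint from $-P$. Separation shows that the convex cone
$$\Lambda\doteq\{q\in P^*:\ g_q\ge0\text{ on }U\}$$
is nonzero. Fix $p\in\operatorname{ri}\Lambda$. Since $P^*$ is pointed, $p\ne0$. Define

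$$U_0\doteq\{x\in U:\ g_p(x)=0\},\qquad F\doteq P\cap p^\perp .$$

If $U_0=\emptyset$, the constraint $g_p\le0$ suffices. In what follows we assume $U_0\ne\emptyset$. To reduce (P) to two constraints, it is enough to find $q\in P^*$ with $g_q>0$ on $U_0$.

For each $q\in\Lambda$ there is $\varepsilon>0$ with $p-\varepsilon q\in\Lambda$. Then $0\le\varepsilon\langle q,y\rangle\le\langle p,y\rangle$ for $y\in g(U)\cup P$. Consequently,

$$\text{every }q\in\Lambda\text{ vanishes on }g(U_0)\text{ and on }F.\tag{3.2}$$

Repeated separation, as in facial reduction [1], would normally require a number of steps that grows with $m$. The next lemma is what allows us to stop at the second step.

**Lemma 3.1** *Let $g\in\mathcal C$. If $q\in P^*\setminus\Lambda$ and $g_q\ge0$ on $U_0$, then $g_q>0$ on $U_0$.*

*Proof* Put $a\doteq g_p$ and $b\doteq g_q$. Both are negative at $\bar x$. Since $q\notin\Lambda$, there is $y\in U$ with $b(y)<0$. Then $y\notin U_0$, so $a(y)>0$.

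Suppose that $b(x)=0$ for some $x\in U_0$. Quasiconvexity gives $b\le0$ on $[x,y]$, and hence $b=0$ on $[x,y]\cap U_0$. Replacing $x$ by the point of this closed set nearest to $y$, we may assume that

$$a(x)=b(x)=0,\qquad a>0\ \text{ on }\ ]x,y].$$

By continuity on $[\bar x,y]$, there is $s\in\,]\bar x,y[$ with $a(s)<0$ and $b(s)<0$. By (3.1), there is $w\in\,]x,s[\,\cap U$. Quasiconvexity gives $a(w)\le0$, so $w\in U_0$ and $b(w)\ge0$.

By construction, $w=\lambda_0\bar x+\lambda_1x+\lambda_2y$ with positive weights of sum one. Set
$$y'\doteq\frac{\lambda_1x+\lambda_2y}{\lambda_1+\lambda_2}\in\,]x,y[.$$
Since $w\in[\bar x,y']$ and $b(\bar x)<0\le b(w)$, quasiconvexity yields $b(y')\ge0$.

Choose $\varepsilon>0$ with $\varepsilon a(y)+b(y)<0$. The function $\varepsilon a+b=g_{\varepsilon p+q}$ is zero at $x$, negative at $y$ and positive at $y'$. This contradicts (H2). □

### 3.1 The polyhedral case

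**Theorem 3.2** *Let $P$ be polyhedral and let (P) be admissible. Then:*

*(a) (P) reduces to $m$ constraints;*

*(b) if $g\in\mathcal C$, (P) reduces to two constraints.*

*Proof* (a) Start with $M_0\doteq g(U)+P$. While $M_{i-1}\ne\emptyset$, use Lemma 2.1(b) to choose $p_i\in P^*$ that is nonnegative and not identically zero on $M_{i-1}$, and put $M_i\doteq M_{i-1}\cap p_i^\perp$. The dimension of the linear span drops at each step, and $0\notin M_0$. Thus $M_k=\emptyset$ for some $k\le m$. If $x\in U$ satisfied all $k$ surrogate constraints, induction would give $g(x)\in M_k$, which is impossible.

(b) The set $\operatorname{co}g(U_0)$ is contained in $g(U)+P$, so it misses $-P$. Lemma 2.1(b) gives $q\in P^*$ that is nonnegative and not identically zero on $g(U_0)$. By (3.2), $q\notin\Lambda$. Lemma 3.1 now gives $g_q>0$ on $U_0$. □

### 3.2 Nice cones: the case of a Hölder exponent above one half

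For a general cone we need more information about $g(U_0)$. The following lemma is the only place in this section where the Hölder exponent is used.

**Lemma 3.3** *Let $g\in\mathcal H^\alpha$ with $\alpha>1/2$. There is $z\in p^\perp$ such that $g(U_0)\subseteq z+F$.*

*Proof* Put $a\doteq g_p$ and fix $x\in U_0$. Let $x'$ be the zero of $a$ on $[\bar x,x]$ nearest to $\bar x$, and set $z\doteq g(x')\in p^\perp$. Given $y\in U_0$ and $q\in P^*$, put $b\doteq g_q$. We shall prove that

$$b(x')\le b(y).\tag{3.3}$$

As $q$ is arbitrary, this gives $g(y)-z\in P\cap p^\perp=F$.

*Step 1: a convex curve.* We regard $a$ and $b$ as functions on $\Delta$ through the affine map
$$(s,t)\mapsto\bar x+s(x-\bar x)+t(y-\bar x).$$
They are $\alpha$-Hölder, and their nonnegative combinations are quasiconvex. In particular, $a\le0$ on $\Delta$. The set $E\doteq\{\xi\in\Delta:\ a(\xi)<0\}$ is convex, is open relative to $\Delta$, and contains $0$.

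For $0\le\theta\le1$, define

$$w(\theta)\doteq(1-\theta,\theta),\qquad r(\theta)\doteq\inf\{\rho>0:\ w(\theta)/\rho\in E\},\qquad\gamma(\theta)\doteq\frac{w(\theta)}{r(\theta)}.$$

The function $r$ is finite and convex, being the restriction of the gauge of $E$ to a segment. By (3.1), applied at $x$ and at $y$, and by convexity of $U$, there is $\kappa>1$ such that every $w(\theta)/\kappa$ is mapped into $U$. These points lie outside $E$, so $r\ge\kappa$. Relative openness of $E$ now gives $a(\gamma(\theta))=0$. The point $\gamma(0)$ corresponds to $x'$.

We also have the implication

$$\xi\in E,\quad\eta\in\Delta,\quad\zeta\in[\xi,\eta],\quad a(\zeta)=0\quad\Longrightarrow\quad b(\zeta)\le b(\eta).\tag{3.4}$$

Indeed, quasiconvexity of $\lambda a+b$ and $a(\eta)\le0$ give $b(\zeta)\le\max\{\lambda a(\xi)+b(\xi),\,b(\eta)\}$ for every $\lambda>0$. Let $\lambda\to\infty$.

*Step 2: $b\circ\gamma$ is nondecreasing on $]0,1[$.* Fix $0<\theta'<\theta''<1$. For a large integer $n$, put
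$$h\doteq\frac{\theta''-\theta'}n,\qquad\theta_j\doteq\theta'+jh,\qquad r_j\doteq r(\theta_j)\qquad(-1\le j\le n).$$
All the $\theta_j$ lie in a fixed compact subinterval of $]0,1[$, on which $r$ has a Lipschitz constant $K$. For $0\le j<n$, set
$$\sigma_j\doteq2r_j-r_{j-1},\qquad\delta_j\doteq r_{j+1}-\sigma_j .$$
Then $\sigma_j\ge\kappa-Kh>1$ for large $n$. Convexity gives $\delta_j\ge0$, and

$$\sum_{j=0}^{n-1}\delta_j=(r_n-r_{n-1})-(r_0-r_{-1})\le2Kh.\tag{3.5}$$

For small $\varepsilon>0$, consider
$$\xi\doteq\frac{w(\theta_{j-1})}{r_{j-1}+\varepsilon}\in E,\qquad\eta\doteq\frac{w(\theta_{j+1})}{\sigma_j-\varepsilon}\in\Delta .$$
The point $\gamma(\theta_j)$ is their convex combination
$$\gamma(\theta_j)=\frac{r_{j-1}+\varepsilon}{2r_j}\,\xi+\frac{\sigma_j-\varepsilon}{2r_j}\,\eta .$$
Apply (3.4) and let $\varepsilon\downarrow0$. If $L$ is a Hölder constant of $b$, we obtain
$$b(\gamma(\theta_j))\le b\big(w(\theta_{j+1})/\sigma_j\big)\le b(\gamma(\theta_{j+1}))+L\delta_j^\alpha ,$$
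because $\|w(\theta_{j+1})\|\le1$ and $|1/\sigma_j-1/r_{j+1}|\le\delta_j$. Summing, and using (3.5) and the concavity of $t\mapsto t^\alpha$, we find
$$b(\gamma(\theta'))-b(\gamma(\theta''))\le Ln^{1-\alpha}(2Kh)^\alpha\le L(2K)^\alpha n^{1-2\alpha}.$$
The right-hand side tends to zero since $\alpha>1/2$.

*Step 3: the endpoints.* Step 2, followed by (3.4) with $\xi=0$, gives $b(\gamma(\theta'))\le b(w(\theta''))$. By convexity, the limit $r_+\doteq\lim_{\theta\downarrow0}r(\theta)$ exists and lies in $[\kappa,r(0)]$. Letting $\theta'\downarrow0$ and $\theta''\uparrow1$, we get
$$b(w(0)/r_+)\le b(w(1)).$$
Finally, $\gamma(0)\in[0,w(0)/r_+]$, so (3.4) gives $b(\gamma(0))\le b(w(0)/r_+)$. This proves (3.3). □

**Theorem 3.4** *Let $P$ be nice and let (P) be admissible, with $g\in\mathcal H^\alpha$ for some $\alpha>1/2$. Then (P) reduces to two constraints.*

*Proof* Take $z$ from Lemma 3.3. If $z\notin-P$, choose $q\in P^*$ with $\langle q,z\rangle>0$. Then $g_q>0$ on $U_0$, as required.

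If $z\in-P$, then $z\in-F$. Hence $\operatorname{co}g(U_0)$ is a nonempty convex subset of $\operatorname{span}F$, and it misses $-F$. Separation within $\operatorname{span}F$ gives a nonzero linear functional $\ell$ on this space that is nonnegative on $F$ and on $g(U_0)$. By (2.1), $\ell$ extends to some $q\in P^*$. Since $q$ does not vanish identically on $F$, (3.2) shows that $q\notin\Lambda$. Lemma 3.1 yields $g_q>0$ on $U_0$. □

## 4 Lower bounds: characterizing the number of constraints

Fix $e\in\operatorname{int}P$. The first two examples use three smooth functions.

- Let $\chi$ be the convolution of $t\mapsto\max\{t,-1\}$ with a smooth even probability density supported in $[-1/2,1/2]$. It is convex and satisfies $\chi(t)\ge\max\{t,-1\}$. Moreover, $\chi(t)=t$ for $t\ge-1/2$, and $\chi(t)=-1$ for $t\le-3/2$.
- Let $\varphi$ vanish on $]-\infty,0]$ and have second derivative $\exp(-1/t)$ for $t>0$, with $\varphi(0)=\varphi'(0)=0$. It is convex, and positive for $t>0$.
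- On $\mathbb R^n$, put $\bar x\doteq(-3,\dots,-3)$. Let $\psi\ge0$ be a smooth function that is nonincreasing in $\|x-\bar x\|$, depends only on this distance, is positive at $\bar x$, and is supported in the closed unit ball $B$ about $\bar x$.

We shall use the following observation:

$$\text{if }h\text{ is convex and equals its minimum on }B,\text{ then }h-\lambda\psi\text{ is quasiconvex for every }\lambda\ge0.\tag{4.1}$$

Indeed, at levels at least $\min h$, its sublevel sets are those of $h$. At lower levels they are balls or are empty.

**Example 4.1** *One constraint does not suffice for any proper cone, even with smooth data.*

Choose a nonzero boundary point $d$ of $P$. On $C=\mathbb R^2$, set

$$f(x)\doteq-x_1-x_2,\qquad g(x)\doteq(\varphi(x_1)-\psi(x))\,e+\chi(x_2)\,d .$$

Condition (H2) follows from (4.1), and $g(\bar x)=-\psi(\bar x)e-d\in-\operatorname{int}P$. The origin is feasible.

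Suppose that $f(x)<0$, so that $\psi(x)=0$. If $x_1>0$, take a nonzero $q\in P^*\cap d^\perp$; then $g_q(x)>0$. If $x_1\le0$, then $x_2>0$ and $g(x)=x_2d\notin-P$. In both cases $x$ is infeasible. Hence $\mu=0$, and the problem is admissible.

Now let $p\in P^*$. If $\langle p,d\rangle=0$, the point $(0,1)$ satisfies $g_p\le0$. Otherwise,
$$g_p(2t,-t)=\varphi(2t)\langle p,e\rangle-t\langle p,d\rangle<0$$
for small $t>0$. Thus $\mu(p)<0$ for every $p\in P^*$.

**Example 4.2** *If $P$ is not nice, no finite number of constraints suffices, even with smooth data.*

Let $F$ be a face for which (2.1) fails, and let $\ell$ be a functional on $\operatorname{span}F$ that witnesses the failure. Choose a basis $d_1,\dots,d_n\in F$ of $\operatorname{span}F$. On $C=\mathbb R^n$, set

$$f(x)\doteq-\sum_{j=1}^n\ell(d_j)x_j,\qquad g(x)\doteq\sum_{j=1}^n\chi(x_j)d_j-\psi(x)e .$$

As before, (H2) follows from (4.1), the point $\bar x$ satisfies (H3), and the origin is feasible.

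If $f(x)<0$, some coordinate of $x$ is positive, so $\psi(x)=0$. Then $g(x)\in\operatorname{span}F$ and $\ell(g(x))\ge-f(x)>0$. Since $P\cap\operatorname{span}F=F$, the point $x$ is infeasible. Hence $\mu=0$.

Suppose that $\mu(p_1,\dots,p_k)=0$. Near the origin, $g(x)=\sum_jx_jd_j$. By homogeneity, every $y\in\operatorname{span}F$ with $\langle p_i,y\rangle\le0$ for all $i$ then satisfies $\ell(y)\le0$. By Farkas' lemma, $\ell$ is the restriction of a nonnegative combination of the $p_i$. This contradicts the choice of $\ell$. Thus every finite surrogate problem has negative value.

In both examples the gap can be made infinite. Replace the data by

$$\widetilde C\doteq C\times\,]0,\infty[,\qquad\widetilde f(x,t)\doteq f(x),\qquad\widetilde g(x,t)\doteq g(x/t).\tag{4.2}$$

The sublevel sets of $\widetilde g_p$ are of the form $\{(tx,t):\ x\in D,\ t>0\}$ with $D$ convex, so they are convex. The new problem is therefore admissible, with $\widetilde g\in\mathcal S$ and value zero. By scaling, each negative surrogate value becomes $-\infty$.

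**Example 4.3** *If $P$ is not polyhedral, no finite number of constraints suffices in $\mathcal H^{1/2}$, even in two variables.*

For $(u,v)\in\mathbb R^2$, define

$$a(u,v)\doteq\min\{\exp u-v,\,0\},\qquad b(u,v)\doteq\min\{c\ge u:\ (1+u-c)\exp c\le v\}.\tag{4.3}$$

As $c$ increases from $u$, the expression $(1+u-c)\exp c$ decreases strictly from $\exp u$ to $-\infty$. Thus $b$ is well defined, and $b(u,v)=u$ when $v\ge\exp u$. On the half-line
$$T_c\doteq\{(u,(1+u-c)\exp c):\ u\le c\},$$
which is tangent to the graph of the exponential, we have $a=0$ and $b=c$.

We first check quasiconvexity. Fix $\lambda>0$ and $c\in\mathbb R$. We claim that $\{\lambda a+b\le c\}$ is the epigraph of

$$h(u)\doteq\begin{cases}(1+u-c)\exp c,&u\le c,\\[2pt] \exp u+(u-c)/\lambda,&u>c.\end{cases}$$

If $u\le c$ and $v\ge\exp u$, the point belongs to both sets. If $u\le c$ and $v<\exp u$, then $a=0$, and $b\le c$ is equivalent to $v\ge h(u)$. If $u>c$, membership in either set forces $v>\exp u$. In that region $\lambda a+b=\lambda(\exp u-v)+u$, and the claim follows.

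The function $h$ is continuous, each of its two pieces is convex, and its slope jumps upward at $c$. Hence it is convex, and $\lambda a+b$ is quasiconvex. Scaling and taking pointwise limits shows that every nonnegative combination of $a$ and $b$ is quasiconvex.

We next check regularity. Put $\Phi(s)\doteq1-(1-s)\exp s$ for $s\ge0$. Since $\Phi'(s)\ge s$, we have $|\Phi(s)-\Phi(s')|\ge|s-s'|^2/2$, so $\Phi^{-1}$ is $1/2$-Hölder. Therefore
$$b(u,v)=u+\Phi^{-1}\big(\max\{1-v\exp(-u),\,0\}\big)$$
is locally $1/2$-Hölder. The function $a$ is locally Lipschitz.

By Lemma 2.2, we can choose $d\in P$ and $z\in\mathbb R^m$ with
$$-z\in\overline{P+\mathbb Rd}\setminus(P+\mathbb Rd).$$
In the language of conic programming, the system $z+cd\in-P$ in the unknown $c$ is weakly infeasible. On $C=\mathbb R^2$, set

$$f(u,v)\doteq v,\qquad g(u,v)\doteq z+a(u,v)\,e+b(u,v)\,d .$$

Then (H2) holds and $g\in\mathcal H^{1/2}$. For large $v$, we have $g(0,v)=z+(1-v)e\in-\operatorname{int}P$. If $v\le0$, then $g(u,v)$ lies on the line $z+\mathbb Rd$, which misses $-P$. Hence $0\le\mu<\infty$, and the problem is admissible.

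Let $p_1,\dots,p_k\in P^*$. For each $i$, either $\langle p_i,d\rangle>0$ or $\langle p_i,d\rangle=0$. In the second case $p_i$ is nonnegative on $\overline{P+\mathbb Rd}$, so $\langle p_i,z\rangle\le0$. Consequently $\langle p_i,z+cd\rangle\le0$ for all $i$ when $c$ is sufficiently negative. The whole half-line $T_c$ then satisfies the surrogate constraints, and
$$\mu(p_1,\dots,p_k)=-\infty .$$

**Example 4.4** *Without continuity, $m-1$ constraints do not suffice.*

Choose a basis $q_1,\dots,q_m$ of $\mathbb R^m$ contained in $P^*$. Let $H$ consist of the $y$ with $0<\|y\|\le1$ for which the first nonzero number among $\langle q_1,y\rangle,\dots,\langle q_m,y\rangle$ is positive. This set is convex and misses $-P$. Rescale $e$ so that $e+H\subseteq P$. Define
$$C\doteq\{(0,0)\}\cup\{(ty,t):\ y\in H,\ t>0\},$$
$$f(x,t)\doteq-t,\qquad g(0,0)\doteq-e,\qquad g(ty,t)\doteq y\quad(t>0).$$

Each $g_p$ attains its minimum at the origin and is continuous elsewhere, so it is lower semicontinuous. Each of its nonempty sublevel sets consists of the origin and the cone over a convex subset of $H$. The origin is the only feasible point, and it satisfies (H3). Thus the problem is admissible, with $\mu=0$.

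Any $p_1,\dots,p_{m-1}$ are orthogonal to a common unit vector $y$. Changing its sign if necessary, we may assume $y\in H$. All the points $(ty,t)$, $t>0$, then satisfy the surrogate constraints, so $\mu(p_1,\dots,p_{m-1})=-\infty$.

We can now state the main result.

**Theorem 4.5** *Let $P\subseteq\mathbb R^m$, $m\ge2$, be a proper cone.*

*(a) $N(P,\mathcal L)=m$ if $P$ is polyhedral, and $N(P,\mathcal L)=\infty$ otherwise.*

*(b) Let $\mathcal G=\mathcal C$, or $\mathcal G=\mathcal H^\alpha$ with $0<\alpha\le1/2$. Then $N(P,\mathcal G)=2$ if $P$ is polyhedral, and $N(P,\mathcal G)=\infty$ otherwise.*

*(c) Let $\mathcal G=\mathcal S$, or $\mathcal G=\mathcal H^\alpha$ with $1/2<\alpha\le1$. Then $N(P,\mathcal G)=2$ if $P$ is nice, and $N(P,\mathcal G)=\infty$ otherwise.*

*Moreover, for each of these classes and each integer $k$ with $1\le k<N(P,\mathcal G)$, there is an admissible problem in finitely many variables, with $f$ linear and $g\in\mathcal G$, such that $\mu(p_1,\dots,p_k)=-\infty$ for all $p_1,\dots,p_k\in P^*$.*

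*Proof* The finite upper bounds are Theorems 3.2 and 3.4. Example 4.1 gives the lower bound two in every class, and Example 4.4 gives the lower bound $m$ in (a). Example 4.3 gives the infinite values in (a) and (b), and Example 4.2 gives those in (c). The last assertion follows from the same examples, after applying (4.2) to the first two. □

Example 4.2 is a single problem that defeats every $k$. Together with Theorem 3.4, it characterizes niceness through surrogate duality.

**Corollary 4.6** *For a proper cone $P\subseteq\mathbb R^m$, $m\ge2$, and $1/2<\alpha\le1$, these conditions are equivalent:*

*(a) $P$ is nice;*

*(b) every admissible problem with $g\in\mathcal H^\alpha$ reduces to two constraints;*

*(c) every admissible problem with $f$ linear and $g\in\mathcal S$ reduces to finitely many constraints, their number being allowed to depend on the problem.*

We close the section with two remarks on the hypotheses.

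First, Examples 4.1 and 4.2 cannot be made real analytic. A quasiconvex function that violates semistrictness on a segment is constant on a nontrivial subsegment without being constant on the whole segment. Analyticity excludes this, and [2, Theorem 3.6] then gives one constraint.

Second, when $m\ge3$, the bound two requires both the upper semicontinuity of $f$ and Slater's condition. Take $g(y)=y$, and let $f$ equal $-1$ on the set $H$ of Example 4.4 and $0$ elsewhere. With $C=\mathbb R^m$, the only hypothesis that fails is upper semicontinuity. With $C=H\cup\{0\}$, only (H3) fails. In both cases, the orthogonality argument of Example 4.4 shows that $m-1$ constraints are insufficient.

## 5 An application: the semidefinite case

The cone of positive semidefinite matrices of order $n\ge2$ is proper, self-dual and nice [9]. Theorem 3.4 therefore gives the following reduction, in which the number of constraints does not depend on $n$.

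**Theorem 5.1** *Let $C$ be a convex subset of a normed space, and let $f:C\to\mathbb R$ be quasiconvex and upper semicontinuous. Let $G$ map $C$ into the real symmetric matrices of order $n\geq2$ and be locally Hölder with an exponent greater than $1/2$. Suppose that $x\mapsto\operatorname{tr}(ZG(x))$ is quasiconvex for every $Z\succeq0$, that $G(\bar x)\prec0$ for some $\bar x\in C$, and that $\mu=\inf\{f(x):\ x\in C,\ G(x)\preceq0\}$ is finite. Then there are $Z_1,Z_2\succeq0$ such that*

$$\mu=\inf\{f(x):\ x\in C,\ \operatorname{tr}(Z_1G(x))\le0,\ \operatorname{tr}(Z_2G(x))\le0\}.$$

*In particular, each minimizer of the original problem also minimizes this two-constraint problem.*

*Proof* The problem is admissible. Since triangles are compact, $G\in\mathcal H^\alpha$ for the given exponent $\alpha>1/2$. Apply Theorem 3.4. □

By Example 4.1, one trace inequality is not enough, even for $G$ of class $C^\infty$. The exponent cannot be lowered to $1/2$ either. With $a$ and $b$ as in (4.3), take

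$$f(u,v)=v,\qquad G(u,v)=\begin{pmatrix}a(u,v)+b(u,v)&1\\1&a(u,v)\end{pmatrix}.$$

This is Example 4.3 with $e=I$, $d=\operatorname{diag}(1,0)$ and $z=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The mapping $G$ is locally $1/2$-Hölder, and all the other hypotheses of Theorem 5.1 hold. Nevertheless, every relaxation by finitely many inequalities $\operatorname{tr}(Z_iG)\le0$, $Z_i\succeq0$, is unbounded below.
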